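# Counting Parameter-Wise Peaks in Anisotropic Random Feature Regression at a Fixed Ridge

Claude

*Autonomous unpublished manuscript*

## Abstract

Mel and Pennington proved that the limiting test error of ridgeless random feature regression shows at most double descent in the width when the target is aligned with the data covariance. Working with their limiting formulas, we determine how far this conclusion extends to a fixed positive ridge and to imperfect alignment. Read literally, it fails even for isotropic data and targets: for ReLU, suitable large values of the ridge, label noise and sample ratio give triple descent. A quantitative form survives. If alignment holds up to a factor $\kappa$, then at every ridge at most one peak exceeds its neighboring valleys by a factor larger than $20\sqrt\kappa$, and this order is optimal. The worst-case number of peaks of relative height $L$ is asymptotic to $\frac58\log\kappa/\log L$ as $L$ and $\log\kappa/\log L$ grow, against $\frac12\log\kappa/\log L$ without a ridge. Finally, every anti-aligned power-law target admits a data spectrum and a ridge that give arbitrarily many tall peaks in the overparameterized regime, without label noise. The constructions with tall peaks use nearly linear activations and widely separated eigenvalues.

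## 1 Introduction

Random feature regression is a standard model for studying how generalization depends on model size, because its width can be varied while the data stay fixed. The usual summary of this dependence is the double descent curve, which has a single peak.

Mel & Pennington (2022) asked whether structured data change this picture. Their Proposition 3.4 shows that the limiting error has at most two interior critical points in the width, under two hypotheses: the ridge tends to zero, and the target is *aligned*, meaning that its weights are larger along stronger directions of the data. Their Proposition 3.2 shows that the ridgeless variance is nonincreasing past the interpolation threshold, and they suggest from simulations that this may hold at any ridge.

In practice the ridge is often positive and alignment is at best approximate. Since a ridge damps the interpolation peak, one might expect it to simplify the curve further. We show that a ridge can create peaks, and that the degree of misalignment sharply limits how many of them can be tall.

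### 1.1 Contributions

For the limiting error, with the ridge held fixed as the width varies, we:

1. Show that two peaks of height $L$ require misalignment of order $L^2$, at every ridge, noise level and activation, and that this order is attained (Section 3.1);
2. Find the worst-case number of tall peaks with its exact leading constant, which is $5/8$ with a ridge and $1/2$ without (Section 3.2);
3. Construct, for every power-law target $q\propto\lambda^\theta$ with $\theta<0$, noiseless and nearly linear models whose error and variance have arbitrarily many tall peaks past the interpolation threshold (Section 3.3);
4. Exhibit parameter-wise triple descent in the fully isotropic model at large noise and ridge, for a class of activations that includes ReLU (Section 3.4).

### 1.2 Related work

The closest work is that of Mel & Pennington (2022). Besides the propositions above, they observed a second peak numerically for strongly anti-aligned targets. Their analysis builds on Tripuraneni et al. (2021), who also left variance monotonicity at positive ridge for future work. From both papers we take the use of the Chebyshev–Harris inequality to exploit alignment.

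Several parameter-wise peaks are known to arise in other models. Examples include the neural tangent kernel (Adlam & Pennington, 2020), features with several activations (Meng et al., 2024), and unequal features added in a chosen order (Chen et al., 2021). Moisescu-Pareja & Dohmatob (2026) obtain arbitrarily many peaks by training on a mixture of Gaussian groups at different scales. We keep one Gaussian population and i.i.d. features. The additional peak of d'Ascoli et al. (2020) in the isotropic model of Mei & Montanari (2022) appears when the sample size varies, whereas we vary the width.

Xue et al. (2024) found that label noise and a fixed ridge can cause a final ascent in an isotropic linear model. Their results already indicate that the variance can increase at large widths when labels are noisy. Our isotropic example uses their scaling, in which the noise and ridge grow with the sample ratio. Section 3.3 draws on two known ideas: finite width acts as an additional ridge (Jacot et al., 2020), and the error can oscillate along the ridge path (Yilmaz & Heckel, 2022). We know of no earlier bound on the number or height of parameter-wise peaks that covers all ridges and covariances.

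## 2 Preliminaries

### 2.1 Problem setup and notation

We observe $m$ samples with $\mathbf x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^{n_0}$ and labels $\beta^\top\mathbf x/\sqrt{n_0}$ plus noise of variance $\sigma_\varepsilon^2$, where $\beta\sim\mathcal N(0,\Sigma_\beta)$. We fit ridge regression with penalty $\gamma$ on the $n_1$ features $\sigma(W\mathbf x/\sqrt{n_0})/\sqrt{n_1}$, where $W$ has i.i.d. standard Gaussian entries. The dimensions grow with $\phi=n_0/m$ and $\psi=n_0/n_1$ fixed. We call $r=\phi/\psi=n_1/m$ the width.

Let $\mu$ be the limiting joint law of an eigenvalue $\lambda$ of $\Sigma$ and the overlap $q=\mathbf v^\top\Sigma_\beta\mathbf v$ of its eigenvector. With $s=\mathbb E\lambda$ and $h\sim\mathcal N(0,s)$, the activation enters through
$$\rho=\big(\mathbb E[h\sigma(h)]/s\big)^2,\qquad \omega=\operatorname{Var}[\sigma(h)]/\rho-s .$$
Linear activations have $\omega=0$. Every pair $\rho>0$, $\omega\ge0$ is realized by a polynomial of degree at most two.

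Theorem 3.1 of Mel & Pennington (2022) gives the limiting test error, bias and variance as
$$E=-\frac1{\tau_1^2}\,\partial_\gamma\Big[\tau_1\Big(\sigma_\varepsilon^2+\phi\,\mathbb E\frac{q\lambda}{\phi+x\lambda}\Big)\Big]-\sigma_\varepsilon^2,\qquad B=\phi^2\,\mathbb E\frac{q\lambda}{(\phi+x\lambda)^2},\qquad V=E-B, \tag{1}$$
where $x>0$ is the unique solution of
$$x\Big(\omega+\phi\,\mathbb E\frac{\lambda}{\phi+x\lambda}\Big)=1-\gamma\tau_1,\qquad \tau_1=\frac{\sqrt{(\psi-\phi)^2+4x\psi\phi\gamma/\rho}+\psi-\phi}{2\psi\gamma}. \tag{2}$$

### 2.2 Assumptions

All our statements concern the functions of $r$ defined by (1)–(2), with $\mu,\phi,\rho,\omega,\sigma_\varepsilon^2,\gamma$ held fixed. We do not prove convergence of the finite model to these formulas.

We assume $0<\mathbb E\lambda<\infty$, $\mathbb E[q\lambda]=1$ and $\rho,\omega,\gamma>0$. The *ridgeless curve* is $E^0(r)=\lim_{\gamma\to0}E(r)$ for $r\ne1$. In noiseless examples we leave $q$ unnormalized, since rescaling $q$ only rescales $E$, $B$ and $V$.

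### 2.3 Definitions of misalignment and peak height

Write $\bar q(\lambda)=\mathbb E[q\mid\lambda]$.

**Definition 2.1.** For $\kappa\ge1$, the law $\mu$ is *$\kappa$-aligned* if $\bar q(\lambda)\le\kappa\,\bar q(\lambda')$ for all $\lambda\le\lambda'$ in a set of full measure.

The case $\kappa=1$ is alignment in the sense of Mel and Pennington. The definition places no restriction on the spectrum of $\Sigma$.

**Definition 2.2.** A curve $f$ has *$k$ peaks of height $L>1$* if there are widths $r_0<r_1<\dots<r_{2k}$ such that
$$f(r_{2i-1})\ge L\max\{f(r_{2i-2}),f(r_{2i})\}\qquad(1\le i\le k).$$

Let $\mathcal P(\kappa,L)$ be the largest number of peaks of height $L$ that $E$ can have, over all $\kappa$-aligned $\mu$ and all values of the other parameters. Define $\mathcal P_0(\kappa,L)$ in the same way for $E^0$. Below, $C\ge2$ is an absolute constant.

## 3 Main results

### 3.1 Alignment allows only one tall peak at any ridge

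**Theorem 3.1.** *If $\mu$ is $\kappa$-aligned and $E$ has two peaks of height $L$, then $L\le20\sqrt\kappa$. Conversely, $\mathcal P(\kappa,L)\ge2$ whenever $1<L\le\sqrt\kappa/C$.*

For aligned targets, double descent therefore holds at every ridge, apart from peaks of height at most 20. The bound is independent of the condition number, the activation and the noise.

### 3.2 The number of tall peaks is logarithmic in the misalignment

**Theorem 3.2.** *For all $\kappa\ge1$ and $L>48$,*
$$\frac58\,\frac{\log\kappa}{\log(CL)}-7\ \le\ \mathcal P(\kappa,L)\ \le\ \frac58\,\frac{\log\kappa}{\log(L/24)}+5,$$
$$\frac12\,\frac{\log\kappa}{\log(CL)}-1\ \le\ \mathcal P_0(\kappa,L)\ \le\ \frac12\,\frac{\log\kappa}{\log(L/24)}+3 .$$
*The lower bounds are attained with finitely supported $\mu$, $\phi=1$, $\sigma_\varepsilon=0$ and small $\omega$.*

To leading order, a ridge increases the worst-case number of tall peaks by one quarter.

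**Remark 3.1.** The constant $5/8$ reflects two kinds of ascent. Ignoring constant factors, $j$ ascents at widths where the ridge is negligible require $\kappa\ge L^{2j}$. A further $i$ ascents at widths where the ridge matters require $\kappa\ge L^{j+4i}$. Both constraints are tight when $j=4i$, which gives $5i$ peaks with $\kappa=L^{8i}$.

### 3.3 A ridge creates peaks in the overparameterized regime

The $d$-scale family of Mel and Pennington has $q\propto\lambda^\theta$, which is aligned when $\theta\ge0$. We keep this target profile and allow an arbitrary spectrum.

**Theorem 3.3.** *Fix $\theta<0$, $k\ge1$ and $L>1$, and set $\phi=\rho=1$ and $\sigma_\varepsilon=0$. There are a finitely supported $\mu$ with $q\propto\lambda^\theta$ and a ridge $\gamma>0$ such that, for all sufficiently small $\omega$, both $E$ and $V$ have $k$ peaks of height $L$ within $r>1$.*

Thus variance monotonicity fails at positive ridge, even without label noise, by any factor and any number of times. Together with Theorem 3.1, this makes $\theta=0$ the exact threshold for repeated peaks of unbounded height.

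**Remark 3.2.** For $\theta\ge-1$, the ridgeless curve has at most one peak of any height, whatever the spectrum (Lemma A.2). For $-1\le\theta<0$, the multiple descent in Theorem 3.3 is therefore caused by the ridge.

### 3.4 Triple descent occurs without anisotropy

The constant 20 in Theorem 3.1 cannot be replaced by 1.

**Theorem 3.4.** *Let $\Sigma=\Sigma_\beta=I$, and let the activation satisfy $0<\omega<2$. There are $\phi,\sigma_\varepsilon^2,\gamma>0$ and widths $r_1<\dots<r_5<1$ at which $E-1$ has the signs $-,+,-,+,-$.*

Since $E(0^+)=1$, the curve descends three times and has at least four interior critical points. The theorem covers ReLU, for which $\omega=1-2/\pi$. The proof is perturbative, with $\phi$ small and $\sigma_\varepsilon^2,\gamma$ of order $1/\phi$, and the first peak it produces is shallow.

## 4 Conclusions

For the limiting error at a fixed ridge, alignment does not exclude a second peak, but it does exclude a second tall one. Misalignment $\kappa$ permits about $\frac58\log\kappa/\log L$ peaks of large height $L$, and no more. We have not determined the best constant in Theorem 3.1, or whether aligned targets admit a uniformly bounded number of shallow peaks. Our results do not address a ridge that is retuned at each width.

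# Supplementary Material

## A An explicit parameterization of the learning curve

Set $t=x/\phi$ and $g=\gamma\phi/\rho$, and define
$$u(t)=\phi\Big(\omega t+\mathbb E\frac{t\lambda}{1+t\lambda}\Big),\qquad D=1-u,\qquad z=D-gt,$$
$$N(t)=\mathbb E\frac{q\lambda}{1+t\lambda},\qquad A=tN,\qquad B=A'=\mathbb E\frac{q\lambda}{(1+t\lambda)^2}.$$
This $B$ is the bias in (1). Let $t_*$ be the unique positive zero of the decreasing function $z$.

**Lemma A.1.** *The width $r=uD/z$ is an increasing bijection from $t\in(0,t_*)$ onto $(0,\infty)$, and*
$$E=\frac{J+\sigma_\varepsilon^2(1-d)}{d},\qquad J=pB+(1-p)N,\qquad d=D+ptu',\qquad p=\frac{gu}{gu+zu'}. \tag{S1}$$
*Moreover $p$ is increasing, $J$ is nonincreasing, and $0<B\le J\le N$.*

*Proof.* The first equation in (2) says $\gamma\tau_1=D$. The second says $D>0$ and
$$D(r-u)=rgt. \tag{S2}$$
Hence $r=u/(1-gt/D)$, which increases from $0$ to $\infty$ on $(0,t_*)$. Also $r-u=ugt/z$, so $1/p=1+tu'/(r-u)$.

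Now vary $\gamma$ at fixed $r$. By (S2), $\tau_1$ is proportional to $t/(r-u)$. Since $\gamma=D/\tau_1$,
$$\frac{\partial\log\tau_1}{\partial\log t}=\frac1p,\qquad \frac{\partial\log\gamma}{\partial\log t}=-\frac1p-\frac{tu'}D .$$
Substituting in (1) gives $E+\sigma_\varepsilon^2=(\sigma_\varepsilon^2+N+ptN')/(D+ptu')$. This is (S1), because $tN'=B-N$.

The last claims hold because $zu'/u$, $B$ and $N$ decrease, and $B\le N$. ∎

We may therefore count peaks in the variable $t$. Formula (S1) also holds at $\omega=0$ and is continuous in $\omega$ at fixed $t$. Any finite set of strict inequalities proved at $\omega=0$ thus persists for small $\omega>0$.

The next lemma restates results of Mel and Pennington. Its last hypothesis is the monotonicity that their proof of Proposition 3.4 uses.

**Lemma A.2.** *If $r<1$, then $p\to0$ as $\gamma\to0$, and $E^0=(N+\sigma_\varepsilon^2u)/D$ at the point where $u(t)=r$. On $r>1$, $E^0$ is finite and nonincreasing. If $\lambda\bar q(\lambda)$ is nondecreasing, $E^0$ has at most one peak of any height.*

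*Proof.* Since $t\le1/(\phi\omega)$, (S2) gives $u\to\min(r,1)$. Now use $p=(r-u)/(r-u+tu')$. For $r<1$ it tends to zero. For $r>1$ the limit of $t$ does not depend on $r$, so $p$ and $d=ptu'$ increase with $r$, while $J$ does not.

For the last claim, Lemma B.1 below, applied to $\lambda\bar q$ with constant 1, shows that $-N'/u'$ is nonincreasing. So $N$ is convex in $r=u$, and $E^0+\sigma_\varepsilon^2=(N+\sigma_\varepsilon^2)/(1-r)$ is quasiconvex on $(0,1)$. Two peaks would require an ascent starting at $r_2$, hence $r_2<1$. The first peak would then contradict quasiconvexity. ∎

## B Useful inequalities

Let $\pi=\phi\,(\lambda\,\mu_{\rm data}(\mathrm d\lambda)+\omega\delta_0)$, where $\mu_{\rm data}$ is the law of $\lambda$. Set $\bar q(0)=0$, which preserves $\kappa$-alignment. Then
$$\frac ut=\int\frac{\mathrm d\pi}{1+t\lambda},\quad u'=\int\frac{\mathrm d\pi}{(1+t\lambda)^2},\quad \phi N=\int\frac{\bar q\,\mathrm d\pi}{1+t\lambda},\quad \phi B=\int\frac{\bar q\,\mathrm d\pi}{(1+t\lambda)^2}.$$
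In particular $A$, $t^2B$ and $t^2u'$ are nondecreasing. Also $(tD)''=-2\int(1+t\lambda)^{-3}\mathrm d\pi$, so $tD$ is concave. We write
$$v=\frac{tu'}D,\qquad G=\frac JD,\qquad \nu=\frac{1-d}d .$$
With this notation, $d=D(1+pv)$ and $E=J(1+\nu)+\sigma_\varepsilon^2\nu$.

### B.1 Bounds on the signal term

**Lemma B.1.** *Let $w\ge0$ satisfy $w(\lambda)\le\kappa w(\lambda')$ for $\lambda\le\lambda'$. Let $f_1,f_2>0$ with $f_2/f_1$ nonincreasing. Then*
$$\frac{\int wf_2\,\mathrm d\pi}{\int f_2\,\mathrm d\pi}\le\kappa\,\frac{\int wf_1\,\mathrm d\pi}{\int f_1\,\mathrm d\pi}.$$
*In particular, if $\mu$ is $\kappa$-aligned and $a\le b$, then*
$$\frac{B(b)}{u'(b)}\le\kappa\,\frac{B(a)}{u'(a)}\qquad\text{and}\qquad\frac{B(b)}{u'(b)}\le\kappa\,\frac{A(a)}{u(a)}. \tag{S3}$$

*Proof.* The function $w_-(\lambda)=\inf_{\lambda'\ge\lambda}w(\lambda')$ is nondecreasing and satisfies $w_-\le w\le\kappa w_-$. Apply the Chebyshev–Harris inequality to $w_-$ and $f_2/f_1$ under the law proportional to $f_1\,\mathrm d\pi$.

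For (S3), take $w=\bar q$ and $f_2=(1+b\lambda)^{-2}$, with $f_1=(1+a\lambda)^{-2}$ or $f_1=(1+a\lambda)^{-1}$. ∎

**Lemma B.2.** *If $\mu$ is $\kappa$-aligned and $a<b<t_*$, then*
$$aD(a)\le(1+v(b))\,bD(b),\qquad G(b)\le\big(1+v(b)+v(b)\sqrt\kappa\big)\,G(a).$$

*Proof.* Put $\Lambda=D(a)/D(b)$ and $v=v(b)$. We have
$$D(a)-D(b)=(b-a)\int\frac{\mathrm d\pi}{(1+a\lambda)(1+b\lambda)}.$$
Using $a/(1+a\lambda)\le b/(1+b\lambda)$ gives $\Lambda a/b\le a/b+v$, which proves the first claim.

Applying Cauchy–Schwarz to the same integral gives $(\Lambda-1)\sqrt{u'(b)/u'(a)}\le v$. By (S3), $B(b)/B(a)\le\min\{1,\kappa u'(b)/u'(a)\}$. Therefore
$$\Lambda\sqrt{B(b)/B(a)}\le1+v\sqrt\kappa ,$$
and in particular $\Lambda B(b)\le(1+v\sqrt\kappa)B(a)$.

Cauchy–Schwarz also gives $A(b)-A(a)\le(b-a)\sqrt{B(a)B(b)}$. Hence
$$\Lambda N(b)\le\Big(\frac ab+v\Big)N(a)+\Big(1-\frac ab\Big)(1+v\sqrt\kappa)B(a)\le(1+v+v\sqrt\kappa)N(a).$$
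Combine the bounds on $B$ and $N$ with weights $p(b)$ and $1-p(b)$. Since $p(b)\ge p(a)$ and $B\le N$, we have $p(b)B(a)+(1-p(b))N(a)\le J(a)$, and the claim follows. ∎

### B.2 Bounds before a tall ascent

**Lemma B.3.** *For every $t<t_*$,*
$$v\le\frac{tu'}{uD}\le\frac{t_*}{t_*-t}. \tag{S4}$$
*If $c<e<t_*$ and $E(e)\ge15E(c)$, then on $(0,c]$,*
$$D\le d\le\tfrac52D,\qquad \tfrac25\,u/D\le\nu\le u/D. \tag{S5}$$

*Proof.* The function $h=u/t$ satisfies $hh''\ge2h'^2$ by Cauchy–Schwarz. So $f=1/h-t=tD/u$ is concave. It is positive on $(0,t_*]$, which gives $-f'/f\le1/(t_*-t)$. Since $tu'/(uD)=1-tf'/f$ and $u<1$, this proves (S4).

For the second part, define
$$\chi=\frac u{u'}-t\ge0,\qquad \xi=\frac ut\Big(\chi+\frac zg\Big),\qquad \delta=\frac u{D\xi}.$$
From (S1), $ptu'=tu/(\chi+t+z/g)$. It follows that $1/\nu=D/u+1/\xi$, and so
$$\nu=\frac{u/D}{1+\delta}=\frac{\xi}{1+1/\delta},\qquad d=\frac{D(1+\delta)}{1+\delta D}.$$
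It suffices to show $\delta\le3/2$ on $(0,c]$.

Suppose first that $t\le t_*/3$. Then $z\ge g(t_*-t)\ge gt$, so $\chi+z/g\ge u/u'$. By (S4), $\delta\le tu'/(uD)\le3/2$.

Now suppose $t_*/3\le t\le c$. The ratio $\chi/t^2$ is the mean of $\lambda$ under the law proportional to $(1+t\lambda)^{-2}\mathrm d\pi$, so it is nonincreasing by Lemma B.1. Hence $\xi/t^2$ is nonincreasing and $t^2\delta$ is nondecreasing.

Since $J$ is positive and nonincreasing, $E(e)\ge15E(c)$ forces $\nu(e)\ge15\nu(c)$. Therefore
$$15\le\frac{\xi(e)}{\xi(c)}\Big(1+\frac1{\delta(c)}\Big)\le\frac{t_*^2}{c^2}+\frac{t_*^2}{c^2\delta(c)}\le\frac{t_*^2}{t^2}\Big(1+\frac1{\delta(t)}\Big)\le9\Big(1+\frac1{\delta(t)}\Big).$$
This gives $\delta(t)\le3/2$. ∎

The next lemma applies to every peak except the last.

**Lemma B.4.** *Let $L\ge15$ and $a<b<c<e<t_*$. Suppose $E(b)\ge L\max\{E(a),E(c)\}$ and $E(e)\ge LE(c)$. Then*
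$$G(b)\ge(\tfrac25L-1)\,G(a)\ge\tfrac L3\,G(a)\qquad\text{and}\qquad v(b)\le3 .$$

*Proof.* By (S5) and the monotonicity of $u/D$,
$$\sigma_\varepsilon^2\nu(b)\le\tfrac52\sigma_\varepsilon^2\nu(c)\le\tfrac52E(c).$$
Thus $J(b)/d(b)\ge(L-\frac52)\max\{E(a),E(c)\}$. Since $E\ge J/d$, another use of (S5) gives
$$G(b)\ge(\tfrac25L-1)\max\{G(a),G(c)\}. \tag{S6}$$

Suppose $v(b)>3$. Then $b>2t_*/3$ by (S4). The concave function $tD$ has derivative $D(1-v)<0$ at $b$, so it decreases on $[b,c]$. Since $v=t^2u'/(tD)$, we get $v(c)>3$.

Now $d(c)\le\frac52D(c)$ forces $p(c)<1/2$. As $tN$ is nondecreasing,
$$J(c)\ge\tfrac12N(c)\ge\frac b{2c}N(b)\ge\tfrac13J(b).$$
So $G(b)\le3G(c)$. This contradicts (S6), because $\frac25L-1\ge5$. ∎

## C Proofs of Theorems 3.1 and 3.2

### C.1 Upper bound in Theorem 3.1

We may assume $L\ge15$. Apply Lemmas B.4 and B.2 to the first peak. They give $\frac25L-1\le4+3\sqrt\kappa$, so $L\le12.5+7.5\sqrt\kappa\le20\sqrt\kappa$. ∎

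### C.2 Upper bounds in Theorem 3.2

Suppose $E$ has $k\ge2$ peaks of height $L\ge48$, and put $L_1=L/24\ge2$. Each of the first $k-1$ peaks has an *ascent* $[a,b]$, running from the preceding valley to the peak. By Lemma B.4, it satisfies $G(b)\ge8L_1G(a)$ and $v(b)\le3$. Lemma B.2 and the monotonicity of $J$ then give
$$D(a)\ge8L_1D(b),\qquad aD(a)\le4bD(b),\qquad b\ge2L_1a. \tag{S7}$$

Let $b_1$ be the end of the first ascent, and let $A_0=A(b_1)$. By (S7), $u(b_1)\ge1/2$. So (S3) gives
$$B(t)\le2\kappa A_0\,u'(t)\qquad(t\ge b_1). \tag{S8}$$

Call each of the other $k-2$ ascents *early* if $p(a)\le1/2$, and *late* otherwise. Since $p$ increases, there are $j$ early ascents followed by $i$ late ones, with $i+j=k-2$.

**Early ascents.** Here $G(a)\ge A(a)/(2aD(a))$, while $G(b)\le A(b)/(bD(b))$ always holds. By (S7), $A(b)\ge L_1A(a)$.

Suppose $j\ge1$, and let $[a,b]$ be the last early ascent. Then $A(b)\ge L_1^jA_0$. Also $D(a)\le L_1^{-j}$, because $j$ ascents precede it. Integrating (S8),
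$$\tfrac12L_1^jA_0\le A(b)-A(a)\le2\kappa A_0D(a)\le2\kappa A_0L_1^{-j}.$$
We obtain the following bound, which is trivial for $j=0$:
$$L_1^{2j}\le4\kappa. \tag{S9}$$

**Late ascents.** By (S1),
$$G=p\Big(\frac BD+R\Big),\qquad R=\frac zD\cdot\frac{u'N}{gu}.$$
The function $R$ is nonincreasing, since $z/D=1-gt/D$, $u'/u$ and $N$ all are. On a late ascent $p(a)>1/2$, so
$$\frac{B(b)}{D(b)}\ge(4L_1-1)\Big(\frac{B(a)}{D(a)}+R(a)\Big). \tag{S10}$$

Consider the nondecreasing function $Z=t^2B/D^2$. By (S7) and (S10), every late ascent multiplies $Z$ by at least $L_1^4$.

To bound $Z$ from below, note that $ga<gb<D(b)\le D(a)/16$, so $z(a)/D(a)\ge1/2$. Concavity of $u$ gives $bu'(a)\ge D(a)-D(b)\ge2D(b)$. Hence, at the end of any late ascent,
$$Z(b)\ge\frac{b^2R(a)}{D(b)}\ge\frac{bu'(a)}{2D(b)}\cdot\frac{bN(b)}g\ge\frac{A(b)}g\ge\frac{L_1^jA_0}g .$$
In the other direction, (S8), $v(b)\le3$ and $gb<D(b)$ give
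$$Z(b)\le2\kappa A_0\,v(b)\,\frac b{D(b)}\le\frac{6\kappa A_0}g .$$
Comparing the ends of the first and last late ascents yields
$$L_1^{j+4(i-1)}\le6\kappa. \tag{S11}$$
For $i=0$ this follows from (S9).

**Counting.** Put $X=\log\kappa/\log L_1$. Since $L_1\ge2$, (S9) and (S11) give $j\le X/2+1$ and $j+4i\le X+7$. Therefore
$$k=2+\tfrac14(j+4i)+\tfrac34j\le\tfrac58X+5 .$$

**The ridgeless curve.** Suppose $E^0$ has $k\ge2$ peaks of height $L>48$, and fix $L'\in[48,L)$. For small $\gamma$, the same widths give $k$ peaks of $E$ of height $L'$. By Lemma A.2, every ascent starts at some $r<1$, where $p\to0$. So there are no late ascents for small $\gamma$, and (S9) gives
$$k\le\frac12\,\frac{\log\kappa}{\log(L'/24)}+3.$$
Now let $L'\uparrow L$. ∎

### C.3 Lower bounds in Theorems 3.1 and 3.2

Here $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. Fix $M\ge2$ and integers $j\ge1$ and $0\le i\le j/4$. Put $k=i+j$ and define
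$$T_\ell=\begin{cases}M^{2\ell}&0\le\ell\le j,\\ M^{3\ell-j}&j\le\ell\le k,\end{cases}\qquad P_\ell=MT_{\ell-1},\qquad q_\ell=M^{2\min(\ell,\,j+1)},\qquad e_\ell=\frac{M^{2\min(\ell,j)}}{T_\ell}.$$
Then $T_0<P_1<T_1<\dots<P_k<T_k$. The sequence $e_\ell$ is nonincreasing, and $q_\ell/P_\ell=Me_{\ell-1}$. Take
$$\mu\ \propto\ \sum_{\ell=0}^kM^{-\ell}\,\delta_{(1/T_\ell,\,1)}+\sum_{\ell=1}^kM^{-\ell}\,\delta_{(1/P_\ell,\,q_\ell)} .$$
The total mass on the right lies in $[1,3]$, and $\mu$ is $q_k$-aligned. We call the atoms of the second sum *loaded*.

Set $\phi=\rho=1$ and $\sigma_\varepsilon=\omega=0$. Then $D=\mathbb E[(1+t\lambda)^{-1}]$ and $tu'\le D$, and $u\ge1/6$ for $t\ge1$. Choose $g=D(T_k)/(2T_k)$, so that $T_k<t_*$. By (S1),
$$\frac B{2D}\le E\le\min\Big\{\frac ND,\ \frac BD+\frac{u'N}{gu}\Big\}. \tag{S12}$$

**The denominator.** We claim that $D\asymp M^{-\ell}$ at both $P_\ell$ and $T_\ell$. The atom at $1/T_\ell$ gives the lower bound. For the upper bound, atoms of index at least $\ell$ have total mass $\lesssim M^{-\ell}$. Those of index $h<\ell$ contribute at most $2\sum_{h<\ell}M^{-h}T_h/P_\ell\lesssim M^{-\ell}$, since the terms grow geometrically. In particular $g\asymp M^{-k}/T_k$.

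**Peaks.** The loaded atom of index $\ell$ gives $B(P_\ell)\gtrsim M^{-\ell}q_\ell/P_\ell$. Hence
$$E(P_\ell)\gtrsim Me_{\ell-1}\ge Me_\ell. \tag{S13}$$

**Valleys.** We show $E(T_\ell)\lesssim e_\ell$, using three observations.

- The unloaded atoms contribute at most $1$ to $A$, and at most $u'\le D/t$ to $B$.
- The loaded atoms of index $h>\ell$ contribute at most $\sum_{h>\ell}M^{1-h}e_{h-1}\lesssim M^{-\ell}e_\ell$ to each of $N$ and $B$.
- The loaded atom of index $h$ contributes at most $M^{-h}q_h$ to $A$, and at most $M^{-h}q_hP_h/t^2$ to $B$.

Suppose $\ell\le j$. Then $\sum_{h\le\ell}M^{-h}q_h\lesssim M^\ell$, so $N(T_\ell)\lesssim M^{-\ell}$. The first upper bound in (S12) gives $E(T_\ell)\lesssim1=e_\ell$.

Suppose $\ell>j$. Then $P_\ell=T_\ell/M^2$, so
$$\sum_{h\le\ell}\frac{M^{-h}q_hP_h}{T_\ell^2}\lesssim\frac{M^{-\ell}q_\ell P_\ell}{T_\ell^2}=M^{-\ell}e_\ell .$$
Since $1/T_\ell\le e_\ell$, it follows that $B/D\lesssim e_\ell$ at $T_\ell$. Next, $A\le1+\sum_hM^{-h}q_h\lesssim M^{j+1}$ everywhere. At $T_\ell$ this gives
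$$\frac{u'N}{gu}\lesssim\frac{DA}{gT_\ell^2}\lesssim\frac{M^{4(k-\ell)+j+1}}{T_\ell}\le\frac{M^{4i-3+j}}{T_\ell}\le e_\ell ,$$
where the last step uses $4i\le j$. The second upper bound in (S12) gives $E(T_\ell)\lesssim e_\ell$.

Together with (S13), this shows that for a suitable absolute constant $C$, the choice $M=CL$ gives $k$ peaks of height $L$ with strict inequalities. They persist for small $\omega>0$.

**Positive ridge.** Put $X=\log\kappa/\log(CL)$, and take $i=\lfloor(X-2)/8\rfloor$ and $j=4i$. If $i<1$, the claimed lower bound is negative and there is nothing to prove. Otherwise $q_k=M^{8i+2}\le\kappa$ and $k=5i\ge\frac58X-7$.

**The ridgeless curve.** Take $i=0$ and $j=\lfloor X/2\rfloor$, where we may assume $j\ge1$. Then $q_k=M^{2j}\le\kappa$. The peak and valley estimates above apply to $N/D$. For small $\omega>0$, Lemma A.2 identifies $N/D$ with $E^0$ at these points. So $\mathcal P_0\ge X/2-1$.

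**Two peaks.** Take the ridgeless example with $j=1$, which requires only $(CL)^2\le\kappa$. It has one peak within $r<1$. For $\omega>0$ we have $t\le1/\omega$, so $E^0=N/(1-r)\to\infty$ as $r\uparrow1$, while $E^0(2)$ is finite. This gives a second peak of height $L$. Both persist for small $\gamma>0$. ∎

## D Proof of Theorem 3.3

Fix $M>16L$, and let $y_\ell=M^{\ell-2k-1}\in(0,1)$ for $0\le\ell\le2k$. For a large parameter $T$, put
$$g=T^{-2},\qquad \eta=T^{-1-\theta/2},$$
so that $\eta T\to\infty$. For each odd $h$, give the eigenvalue $1/(Ty_h)$ the mass $\eta(Ty_h)^\theta$, which is $o(1/T)$. Give the remaining mass to the eigenvalue 1. Set $q=\lambda^\theta$, so that mass times $q$ equals $\eta$ for each small eigenvalue.

Take $\omega=0$ and $t=Ty$, with $y\in(0,1)$ fixed. As $T\to\infty$, the small eigenvalues contribute $o(1)$ to $tD$ and $t^2u'$. Therefore
$$tD\to1,\qquad t^2u'\to1,\qquad tz\to1-y^2,\qquad r\to\frac1{1-y^2}>1 .$$
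It follows that $1-p\le zu'/(gu)=O(1/T)$ and $td\to2$. Moreover,
$$tB=\eta F(y)+O(1/T),\qquad F(y)=\sum_{h\ \mathrm{odd}}\frac{y\,y_h}{(y+y_h)^2},$$
and $t(1-p)N=O((1+k\eta)/T)=o(\eta)$.

By (S1), $E/\eta\to F(y)/2$. Since $B=o(\eta)$, also $V/\eta\to F(y)/2$.

For odd $\ell$ we have $F(y_\ell)\ge1/4$. For even $\ell$ we have $F(y_\ell)\le\sum_{h\ \mathrm{odd}}M^{-|\ell-h|}\le4/M$. As $M/16>L$, both curves have the required peaks, with strict inequalities, once $T$ is large. Fix such a $T$ and use continuity in $\omega$. ∎

## E Proof of Theorem 3.4

Here $\lambda=q=1$. Put
$$Q=1+\omega,\qquad U(t)=\frac t{1+t}+\omega t,\qquad \alpha=\phi(1+\sigma_\varepsilon^2).$$
Then $u=\phi U$ and $z=1-\phi U-gt$. By (S1),
$$d\,(E-1)=\alpha U-\frac t{1+t}-pt\Big(\alpha U'+\frac1{(1+t)^2}\Big).$$
So wherever $z>0$, the sign of $E-1$ is the sign of
$$H(t)=(gU+zU')\Big(\alpha U-\frac t{1+t}\Big)-gtU\Big(\alpha U'+\frac1{(1+t)^2}\Big).$$

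The function $H$ is polynomial in $(\phi,g,\alpha)$, which we treat as independent parameters. Expanding at $t=0$ gives
$$H=Q(\alpha Q-1)\,t+O(t^2). \tag{S14}$$
When $\alpha=1/Q$, we have $\alpha U-t/(1+t)=\omega t^2/(Q(1+t))$, and
$$H=(\omega-2gQ)\,t^2-\Big[\frac{Q+2}Q(\omega-2gQ)+\phi\,\omega Q\Big]t^3+O(t^4). \tag{S15}$$
At the base point $(\phi,g,\alpha)=(0,\ \omega/(2Q),\ 1/Q)$, direct substitution gives
$$H=\frac{gt^2}{Q(1+t)^3}\Big[2Q(Q+2\omega t+\omega t^2)+\omega t^2-(Q+\omega t)(2Q+2\omega t+\omega t^2)\Big]=\frac{2g^2t^4\,(2-\omega-\omega t)}{(1+t)^3}.$$
Thus $H>0$ at $t_4=(2-\omega)/(2\omega)$, and $H<0$ at $t_5=2/\omega$. Also $z(t_5)=1-1/Q>0$.

We now perturb three times. Each perturbation is small enough to preserve all the strict inequalities obtained before it.

1. Increase $\phi$ to a small positive value, with $\phi<\alpha$ and $r(t_5)=\phi UD/z<1$. By (S15), $H=-\phi\omega Qt^3+O(t^4)$. So $H(t_3)<0$ for some $t_3\in(0,t_4)$.
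2. Decrease $g$ slightly. The coefficient of $t^2$ in (S15) becomes positive. So $H(t_2)>0$ for some $t_2\in(0,t_3)$.
3. Decrease $\alpha$ slightly. The coefficient of $t$ in (S14) becomes negative. So $H(t_1)<0$ for some $t_1\in(0,t_2)$.

The resulting parameters correspond to $\sigma_\varepsilon^2=\alpha/\phi-1>0$ and $\gamma=g\rho/\phi>0$. The widths $r(t_1)<\dots<r(t_5)<1$ have the required signs. ∎
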